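# Estimation of Fisher information in exponential series models: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Mielniczuk and Wojtyś (2009) estimate the Fisher information of a density on [0, 1] by fitting an exponential family whose dimension is chosen by the Bayes Information Criterion. We derive their limit theorems for this estimator from one elementary deterministic lemma, which locates all approximate maximizers of the likelihood. If the density belongs to one of finitely many nested families, the estimator is consistent under a second moment condition and asymptotically normal under a fourth moment condition. Under misspecification it is consistent provided that the log-density has a suitably summable expansion, the families approximate the density fast enough and their number grows slowly enough. The growth condition is weaker than the original one. The argument needs no information projections and no exponential inequalities.

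**Keywords** Fisher information · Exponential family · Post model selection estimation · Bayes information criterion (BIC) · Approximate maximum likelihood

## 1 Introduction

Let $X,X_1,\dots,X_n$ be i.i.d. with a positive differentiable density $f$ on $[0,1]$, and let $\rho=f'/f$. The quantity to be estimated is the Fisher information

$$I_f=\int_0^1\frac{(f')^2}{f}=\mathbb E\rho^2(X).$$

Mielniczuk and Wojtyś (2009), referred to below as MW, select one of a nested list of exponential families by the criterion of Schwarz (1978). They fit it by maximum likelihood and average the squared logarithmic derivative of the fitted density over the sample. Under moment conditions they show that this estimator is consistent and asymptotically normal when $f$ belongs to a family on the list (their Theorems 3 and 4). Under summability, approximation and growth conditions they also obtain consistency for a growing list that need not contain $f$ (their Theorem 5 and Corollary 1).

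MW treat the two cases by different methods. In the first they analyse the selection rule and then apply the delta method to a joint central limit theorem. In the second they apply a version of Lemma 5 of Barron and Sheu (1991) twice, to construct the information projection of $f$ and then the maximum likelihood estimator (MLE). They also apply the inequality of Yurinskii (1976) to a vector and to a matrix of growing size. To cover the selected model, they show that its dimension diverges and re-examine the argument for a random dimension. Mielniczuk and Wojtyś (2014) study related selection rules and density estimators, but we know of no other proof of the results on $I_f$.

Our proof rests on the observation that **the estimator in the selected model nearly maximizes the likelihood in the largest model**. It therefore suffices to locate all approximate maximizers in that one model, which is done in Lemma 1. The lemma yields existence of the MLEs, their rate of convergence, and the exclusion of both underfitting and overfitting. Under misspecification it is applied once, at the truncated expansion of $\log f$, and nothing has to be known about the selected dimension. The only probabilistic tools are Markov's inequality, the law of large numbers, Slutsky's lemma and the one-dimensional central limit theorem.

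The ingredients have earlier sources. Locating an MLE of growing dimension by comparing a linear term with a curvature term goes back at least to Portnoy (1988) and Barron and Sheu (1991). Global curvature bounds like the one used here come from self-concordant analysis, and Lemma 1 is close to Propositions 1 and 2 of Bach (2010); see also Ostrovskii and Bach (2018). The scalar inequality (4) is a special case of Lemma 8 of Abeille et al. (2021). Comparing penalized criteria as in (2) is standard in model selection (cf. Barron et al. 1999), and so is the linearization (7). Our contribution is the reduction of the results of MW to a single lemma. None of the results just cited is used without proof.

Section 2 defines the models and the estimator, and Section 3 contains the results with their proofs. The estimator is unchanged, so we refer to MW for simulations.

## 2 Preliminaries

### 2.1 Exponential family

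Let $b_1,b_2,\dots$ be bounded differentiable functions such that $1,b_1,b_2,\dots$ are orthonormal in $L^2[0,1]$. All integrals are over $[0,1]$. We write $\circ$ and $\|\cdot\|$ for the Euclidean inner product and norm, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the $L^2$ and supremum norms, and $P_ng=n^{-1}\sum_{i=1}^n g(X_i)$.

In dimension $m$ put $b=(b_1,\dots,b_m)^T$. The family $\mathcal M_m$ consists of the densities

$$f_t=\exp\{t\circ b-\psi(t)\},\qquad \psi(t)=\log\int e^{t\circ b},\qquad t\in\mathbb R^m.$$

For $k<m$ we regard $\mathbb R^k$ as a subspace of $\mathbb R^m$ by appending zeros. In particular $\mathbb R^0=\{0\}$ corresponds to the uniform density. Let

$$Y_n=P_nb,\qquad e(t)=\int bf_t,\qquad \ell(t)=P_n\log f_t=t\circ Y_n-\psi(t).$$

Differentiation under the integral sign gives $\psi'=e$ and $e'(t)=\mathrm{Cov}_t\,b(X)$. This matrix is positive definite, because $f_t>0$ and $1,b_1,\dots,b_m$ are linearly independent. Hence $\ell$ has at most one maximizer on $\mathbb R^k$, the MLE $\hat\theta^k$.

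### 2.2 Schwarz rule and post model selection estimators

For the list $\mathcal M_0,\dots,\mathcal M_K$ with $K\ge1$, the selected dimension $\tilde S$ is the smallest maximizer of

$$L_k=n\sup_{t\in\mathbb R^k}\ell(t)-\tfrac12k\log n,\qquad 0\le k\le K. \tag{1}$$

Whenever $\hat\theta^{\tilde S}$ exists, we have $n\ell(\hat\theta^{\tilde S})\ge L_{\tilde S}\ge L_K$, and therefore

$$\ell(\hat\theta^{\tilde S})\ge\ell(\tau)-\frac{K\log n}{n}\qquad\text{for every }\tau\in\mathbb R^K. \tag{2}$$

Clearly (2) also holds with $\hat\theta^K$ in place of $\hat\theta^{\tilde S}$.

### 2.3 Estimators of Fisher information

Since $f_t'/f_t=t\circ b'$, the estimator in $\mathcal M_k$ and the post model selection estimator are defined by

$$\hat I_f^k=P_n\big[(\hat\theta^k\circ b')^2\big],\qquad \hat I_f=\hat I_f^{\tilde S}.$$

If the MLE does not exist, the estimator may be given any value. The proofs show that this event has probability tending to 0.

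## 3 Main results

We begin with the lemma, which holds for every fixed sample.

**Lemma 1** *Let $\tau\in\mathbb R^m$, and let $c,A>0$ be such that $f_\tau\ge c$ and $1+\|b\|^2\le A^2$ on $[0,1]$. Suppose that*

$$\|Y_n-e(\tau)\|\le\varepsilon\le\frac{c}{4A}. \tag{3}$$

*Then $\hat\theta^0,\dots,\hat\theta^m$ exist, and every $t\in\mathbb R^m$ with $\ell(t)\ge\ell(\tau)-\varepsilon^2$ satisfies*

$$\|t-\tau\|\le 8\varepsilon/c,\qquad \ell(t)-\ell(\tau)\le8\varepsilon^2/c.$$

*Proof* We use the inequality

$$e^u-1-u\ge\frac{u^2}{2+|u|},\qquad u\in\mathbb R. \tag{4}$$

For $u\ge0$ the left side is at least $u^2/2$. For $u=-v<0$, (4) says that $(2+v)e^{-v}+v-2\ge0$. This function vanishes at $v=0$ and has derivative $1-(1+v)e^{-v}\ge0$.

For $t\in\mathbb R^m$ let $g=\log(f_t/f_\tau)$ and $s=\|g\|_2$. As $g$ equals $(t-\tau)\circ b$ plus a constant, orthonormality and the Cauchy–Schwarz inequality give $\|t-\tau\|\le s$ and $\|g\|_\infty\le As$. Moreover $\int(e^g-1)f_\tau=0$. Hence, by (3) and (4),

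$$
\begin{aligned}
\ell(t)-\ell(\tau)=P_ng&=(t-\tau)\circ(Y_n-e(\tau))-\int(e^g-1-g)f_\tau\\
&\le\varepsilon s-\frac{cs^2}{2+As}.
\end{aligned}\tag{5}
$$

Since $\varepsilon<c/A$, the last expression tends to $-\infty$ as $s\to\infty$. Thus $\ell(t)\to-\infty$ as $\|t\|\to\infty$, and $\ell$ attains its maximum on every subspace of $\mathbb R^m$.

Now let $\ell(t)\ge\ell(\tau)-\varepsilon^2$. If $s>\varepsilon$, then (5) gives $cs^2/(2+As)\le2\varepsilon s$, so that

$$cs\le4\varepsilon+2A\varepsilon s\le4\varepsilon+cs/2.$$

Thus $s\le8\varepsilon/c$. This is also true if $s\le\varepsilon$, because $c\le\int f_\tau=1$. The two assertions follow from $\|t-\tau\|\le s$ and $\ell(t)-\ell(\tau)\le\varepsilon s$. □

In the next two theorems $K$ is fixed and $f=f_\theta$ for some $\theta\in\mathbb R^K$. We let $k$ be the true dimension, that is, the smallest integer with $\theta\in\mathbb R^k$.

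**Theorem 1** *If $K$ is fixed and $f=f_\theta$ has true dimension $k\le K$, then $\hat\theta^k-\theta=O_P(n^{-1/2})$ and $P(\tilde S=k)\to1$.*

*Proof* We use Lemma 1 with $m=K$ and $\tau=\theta$, so $c$ and $A$ do not depend on $n$. Since $\mathbb EY_n=e(\theta)$ and $b$ is bounded, $\delta=\|Y_n-e(\theta)\|=O_P(n^{-1/2})$. Hence (3) holds with probability tending to 1 for both choices of $\varepsilon$ below.

First take $\varepsilon=\delta$. As $\ell(\hat\theta^K)\ge\ell(\hat\theta^k)\ge\ell(\theta)$, the lemma gives $\|\hat\theta^k-\theta\|\le8\delta/c$ and

$$n\{\ell(\hat\theta^K)-\ell(\hat\theta^k)\}\le8n\delta^2/c=O_P(1).$$

If $\tilde S>k$, the left side is at least $\frac12\log n$ by (1). So $P(\tilde S>k)\to0$.

Next take $\varepsilon=\delta+(K\log n/n)^{1/2}$. By (2) and the lemma, $\|\hat\theta^{\tilde S}-\theta\|\xrightarrow{P}0$. If $\tilde S<k$, this distance is at least $|\theta_k|>0$. So $P(\tilde S<k)\to0$. □

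Now let $b=(b_1,\dots,b_k)^T$, so that $\rho=\theta\circ b'$. Put $\Sigma=\mathrm{Cov}\,b(X)$ and $\Delta=\mathbb E[b'(X)b'(X)^T]$.

**Theorem 2** *Under the assumptions of Theorem 1, if $\mathbb E\|b'(X)\|^2<\infty$, then $\hat I_f\xrightarrow{P}I_f$. If in addition $\mathbb E\rho^4(X)<\infty$, then*

$$\sqrt n(\hat I_f-I_f)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),$$

*where $\sigma^2=0$ for $k=0$, and otherwise*

$$\sigma^2=4\theta^T\Delta\Sigma^{-1}\Delta\theta+\mathrm{Var}\,\rho^2(X)+4\,\mathrm{Cov}(\rho^2(X),b(X))\,\Sigma^{-1}\Delta\theta. \tag{6}$$

*Proof* By Theorem 1 we may replace $\hat I_f$ by $\hat I_f^k$. For $k=0$ we have $\hat I_f^k=0=I_f$. Let $k\ge1$ and $\hat\theta=\hat\theta^k$. The likelihood equation is $Y_n=e(\hat\theta)$. Since $e'(\theta)=\Sigma$ and $\hat\theta-\theta=O_P(n^{-1/2})$, it yields

$$\hat\theta-\theta=\Sigma^{-1}(Y_n-e(\theta))+o_P(n^{-1/2}). \tag{7}$$

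The symmetric matrix $\Delta_n=P_n[b'(b')^T]$ converges to $\Delta$ in probability, so

$$\hat I_f^k-P_n\rho^2=(\hat\theta+\theta)^T\Delta_n(\hat\theta-\theta)=2\theta^T\Delta\Sigma^{-1}(Y_n-e(\theta))+o_P(n^{-1/2}).$$

With $\varphi=\rho^2+2\theta^T\Delta\Sigma^{-1}b$, this reads

$$\hat I_f^k-I_f=P_n\varphi-\mathbb E\varphi(X)+o_P(n^{-1/2}).$$

The law of large numbers gives the first assertion. The central limit theorem gives the second, since $\mathrm{Var}\,\varphi(X)$ equals (6). □

*Remark 1* Theorem 2 contains Theorems 3 and 4 of MW, in whose proofs $k$ is also the true dimension. Their condition $\mathbb E\|b'(X)\|^4<\infty$ implies both of our moment conditions, and (6) is their formula (22). The proofs above are unchanged if $\log n$ in (1) is replaced by any positive $a_n\to\infty$ with $a_n=o(n)$.

We turn to the misspecified case. Let

$$f=\exp\Big\{\sum_{j=1}^\infty\theta_jb_j-\psi(\theta)\Big\},\qquad\text{where}\quad\sum_{j=1}^\infty|\theta_j|\,\|b_j'\|_\infty<\infty \tag{8}$$

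and $\psi(\theta)$ is the normalizing constant. Put $\theta^m=(\theta_1,\dots,\theta_m)^T$ and $V_m'=\max_{j\le m}\|b_j'\|_\infty$.

**Theorem 3** *Let $f$ satisfy (8). Assume that, for some $\omega\ge0$ and $r>\frac12+\omega$,*

$$V_m'=O(m^\omega),\qquad\|f-f_{\theta^m}\|_2=O(m^{-r}).$$

*Let $K=m=m(n)\to\infty$ be a deterministic sequence with $m^{2+2\omega}(\log n)/n\to0$. Then $\hat I_f^m\xrightarrow{P}I_f$ and $\hat I_f^{\tilde S}\xrightarrow{P}I_f$.*

*Proof* Each $b_j$ has integral 0 and so vanishes somewhere. The mean value theorem then gives $\|b_j\|_\infty\le\|b_j'\|_\infty$. Let $C$ be the value of the second series in (8). The series $\sum\theta_jb_j$ and its partial sums are bounded in absolute value by $C$, so $f$ and all $f_{\theta^m}$ lie between $c=e^{-2C}$ and $1/c$. By (8) we may differentiate termwise, and $\rho=\sum\theta_jb_j'$ is bounded.

We apply Lemma 1 with

$$\tau=\theta^m,\qquad A=\{1+m(V_m')^2\}^{1/2},\qquad\varepsilon=\|f-f_{\theta^m}\|_2+\Big(\frac{m\log n}{n}\Big)^{1/2}.$$

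As $A=O(m^{1/2+\omega})$, the assumptions give $A\varepsilon\to0$. Bessel's inequality and a variance calculation give, respectively,

$$\|\mathbb EY_n-e(\theta^m)\|\le\|f-f_{\theta^m}\|_2,\qquad\mathbb E\|Y_n-\mathbb EY_n\|^2\le\frac1n\sum_{j=1}^m\int b_j^2f\le\frac{m}{cn}.$$

By Markov's inequality, for large $n$ condition (3) holds with probability at least $1-1/(c\log n)$.

On this event let $\hat\theta$ be either $\hat\theta^m$ or $\hat\theta^{\tilde S}$. By (2) we have $\ell(\hat\theta)\ge\ell(\theta^m)-\varepsilon^2$, so Lemma 1 gives $\|\hat\theta-\theta^m\|\le8\varepsilon/c$. Since $\|b'(x)\|\le A$ for all $x$,

$$\|\hat\theta\circ b'-\rho\|_\infty\le\frac{8A\varepsilon}{c}+\sum_{j>m}|\theta_j|\,\|b_j'\|_\infty\to0.$$

As $\rho$ is bounded, it follows that $P_n[(\hat\theta\circ b')^2]-P_n\rho^2\xrightarrow{P}0$. Finally, $P_n\rho^2\xrightarrow{P}I_f$ by the law of large numbers. □

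*Remark 2* Theorem 5 of MW assumes (8), the same approximation rate, and $\sum|\theta_j|\|b_j\|_\infty<\infty$. It also requires $\max_{j\le m}\|b_j\|_\infty=O(m^{\omega_1})$, $V_m'=O(m^{\omega_2})$ and $m=O(n^{1/\kappa})$, with

$$r>\tfrac12+\max(\omega_1,\omega_2),\qquad\kappa>2+4\max(\omega_1,\omega_2).$$

These conditions imply those of Theorem 3 with $\omega=\omega_2$, and in fact $\kappa>2+2\omega_2$ suffices. For Legendre polynomials $\omega_2=5/2$, so the requirement $\kappa>12$ becomes $\kappa>7$.

Theorem 3 also contains Corollary 1 of MW. It does not need the additional assumptions made there, namely that infinitely many $\theta_j$ are nonzero and that the information projections exist and have parameters approaching $\theta^m$.
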